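# On the sharp constant in the fourth-order estimate for Sinkhorn divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence of graph Laplacians built from a Sinkhorn divergence $D=S_\beta$ rests on Xu's estimate $|D-d_g^2|\le Kd_g^4$, where $g$ is the metric induced by $D$. We determine how large $K$ can be when the regularization $\beta$ is small. For uniformly non-degenerate, bounded deformations of a measure in $\mathbb R^d$, $d\ge2$, we prove that $K\le C\beta^{-(d+1)}$, and we construct particle systems that attain this order. For $d\ge3$, the rigid rotations of a single measure attain it up to logarithms, for all small $\beta$ at once. We deduce that for $d\ge3$, up to logarithms, $\beta^{d+1}$ is the largest bandwidth at which the expected Dirichlet energy of the graph is uniformly consistent. Above it, the graph can miss a rigid rotation entirely.

## 1 Introduction

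### 1.1 Motivation

Graph Laplacian methods recover a manifold from pairwise dissimilarities. They need these dissimilarities to be close to squared geodesic distances at the scale of the bandwidth. When the data are probability measures $\mu_p$ on $\mathbb R^d$, indexed by a compact manifold $\mathcal M$, a convenient choice is the Sinkhorn divergence $D(p,q):=S_\beta(\mu_p,\mu_q)$. Xu [12] proved that if $D$ is smooth and $g_p:=\frac12\mathrm{Hess}_pD(p,\cdot)$ is non-degenerate, then

$$K_\beta:=\sup_{p\ne q}\frac{|D(p,q)-d_g(p,q)^2|}{d_g(p,q)^4}<\infty,$$

and deduced the pointwise convergence of graph Laplacians for fixed $\beta$.

The estimate is informative at bandwidths below $1/K_\beta$, so the size of $K_\beta$ matters when $\beta$ is taken small to approximate optimal transport. The bound in [12] comes from compactness, and its dependence on $\beta$ is left open in [12, Section 6]. There are two natural guesses. The implicit function arguments behind the smoothness of $D$ give constants exponential in $1/\beta$. On the other hand, regularization blurs at the length $\sqrt\beta$, which suggests $K_\beta\approx1/\beta$. We show that the worst case is neither: it is a power of $1/\beta$ whose exponent grows with the ambient dimension.

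### 1.2 Contributions

We use a quantitative assumption that covers both models in [12]: particle systems ($Z$ finite) and deformations of a template measure.

**Assumption 1.1** (Bounded deformations)**.** Let $\mathcal M$ be a smooth, closed, connected $m$-dimensional manifold with a reference metric $g^0$ and distance $d_0$, and let $\Lambda\ge1$. Let $(Z,\mu)$ be a probability space, let $p\mapsto X_p$ be a smooth map from $\mathcal M$ to $L^\infty(\mu;\mathbb R^d)$, and set $\mu_p:=(X_p)_\#\mu$. Assume that $X$ and its covariant derivatives up to order four are bounded by $\Lambda$, and that $g\ge g^0/\Lambda$.

Some lower bound on $g$ is needed, since a point mass on a small circle already has a large $K_\beta$. No regularity is required of the measures. Our results are as follows.

1. For $d\ge2$, we have $K_\beta\le C\beta^{-(d+1)}$ (Theorem 3.1).
2. For each small $\beta$, a particle system attains this order (Theorem 4.1).
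3. For $d\ge3$, one rotating rigid body has $K_\beta=\beta^{-(d+1)+o(1)}$ as $\beta\to0$ (Theorem 4.2). In $\mathbb R^3$ the exponent is $4$, even though $\mathcal M$ is a circle.
4. The bandwidth condition $\varepsilon\ll\beta^{d+1}$ is sufficient for uniform consistency of the graph energy. For $d\ge3$ it is necessary up to logarithms (Theorem 5.1).

Section 2 contains background and related work. Section 3 proves the upper bound, Section 4 gives the examples, and Section 5 treats graph Laplacians. The proofs of the lemmas are in the appendices.

## 2 Preliminaries

Unless otherwise stated, $c,C>0$ depend only on $d,\mathcal M,g^0,\Lambda$ and may change from line to line. For $0<\beta\le1/2$ we write

$$\tau:=\beta^{(d+1)/2},\qquad L:=\log(1/\beta),\qquad \ell_\beta:=\sqrt{32(d+2)\beta L}.$$

### 2.1 The energy of the graph Laplacian

Let $h\colon[0,\infty)\to[0,\infty)$ be continuous, exponentially decaying and not identically zero, and set $m_2:=\int_{\mathbb R^m}\xi_1^2h(|\xi|^2)\,d\xi$. Draw $x_1,\dots,x_N$ independently from a probability measure $P$ on $\mathcal M$ with a continuous positive density. Let $\mathcal L$ be the unnormalized graph Laplacian with weights $h(D(x_i,x_j)/\varepsilon)$. For $f\in C^1(\mathcal M)$ and $\mathbf f=(f(x_i))_i$, define

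$$\mathcal E_\varepsilon(f):=\frac{2\,\mathbb E[\mathbf f^\top\mathcal L\mathbf f]}{m_2N(N-1)\varepsilon^{m/2+1}}=\frac1{m_2\varepsilon^{m/2+1}}\iint h\Big(\frac{D(p,q)}\varepsilon\Big)(f(p)-f(q))^2\,dP\,dP.$$

Its continuum counterpart is $\mathcal E^g(f):=\int|df|_g^2\,(dP/dV_g)^2\,dV_g$. Up to a constant factor, this is the quadratic form of the limiting operator in [12, Theorem 3.1].

### 2.2 Sinkhorn divergences

We work on the label space $Z$. For a bounded cost $\mathsf c$ on $Z\times Z$, let

$$V(\mathsf c):=\min_{\pi\in\Pi(\mu,\mu)}\int\mathsf c\,d\pi+\beta\,\mathrm{KL}(\pi|\mu\otimes\mu).$$

Call a function of the form $\phi(z)+\psi(z')$ a *sum*. We use the following standard facts [2, 10].

- The minimizer is the unique coupling $\pi=e^u\mu\otimes\mu$ for which $\beta u+\mathsf c$ is a bounded sum.
- The objective at any other coupling $\tilde\pi$ equals $V(\mathsf c)+\beta\,\mathrm{KL}(\tilde\pi|\pi)$.
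- The map $\mathsf c\mapsto u$ is smooth in $L^\infty$. Indeed, the derivative of a full Sinkhorn step is a Markov operator with density bounded below. It is therefore a strict contraction of $L^\infty/\mathbb R$, and the implicit function theorem applies.

For $X,Y\in L^\infty(\mu;\mathbb R^d)$, set $\mathrm{OT}(X,Y):=V(|X(z)-Y(z')|^2)$. Composing the Schrödinger potentials with $X$ and $Y$ shows that this is the usual entropic cost between $X_\#\mu$ and $Y_\#\mu$. Their Sinkhorn divergence is

$$S(X,Y):=\mathrm{OT}(X,Y)-\tfrac12\mathrm{OT}(X,X)-\tfrac12\mathrm{OT}(Y,Y),$$

and it is non-negative [4]. If $X,Y$ have mean zero and $x,y\in\mathbb R^d$, expanding the cost gives (see also [7])

$$S(X+x,Y+y)=S(X,Y)+|x-y|^2.\tag{1}$$

Given a coupling $\pi$, let $Q$ be the orthogonal projection in $L^2(\pi)$ onto the orthogonal complement of the sums. Unmarked norms are $L^2$ norms.

**Lemma 2.1.** *Along a smooth curve of costs, let $\pi$ be the optimal coupling and $\eta:=Q\mathsf c'$. Then $u'=-\eta/\beta$, $V'=\int\mathsf c'\,d\pi$, and*

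$$V''=\int\Big(\mathsf c''-\frac{\eta^2}\beta\Big)d\pi,\qquad V'''=\int\Big(\mathsf c'''-\frac{3\mathsf c''\eta}\beta+\frac{\eta^3}{\beta^2}\Big)d\pi,$$

$$V''''=\int\Big(\mathsf c''''-\frac{4\mathsf c'''\eta}\beta-\frac3\beta\Big[Q\Big(\mathsf c''-\frac{\eta^2}\beta\Big)\Big]^2+\frac{2\eta^4}{\beta^3}\Big)d\pi.$$

For a function $v$ on $Z$, write $\delta v:=v(z)-v(z')$ and $\bar v:=\frac12(v(z)+v(z'))$. By symmetry, the optimal coupling for $\mathrm{OT}(X,X)$ has the form

$$\pi_X=e^{-|\delta X|^2/\beta}\,a\otimes a$$

for a finite measure $a$ on $Z$. For a velocity $v\in L^\infty(\mu;\mathbb R^d)$, put $A_v:=\delta X\cdot\bar v$ and $B_v:=\frac12\delta X\cdot\delta v$. By Lemma 2.1, the function $H(s):=\mathrm{OT}(X+sv,X+sv)$ satisfies

$$H'(0)=4\int B_v\,d\pi_X,\qquad H''(0)=2\int|\delta v|^2d\pi_X-\frac{16}\beta\|QB_v\|^2.\tag{2}$$

The cost for $\mathrm{OT}(X-sv/2,X+sv/2)$ is $|\delta X|^2-2sA_v+s^2|\bar v|^2$. Applying Lemma 2.1 to it and subtracting $H''(0)/8$, we obtain

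$$G_X(v):=\lim_{s\to0}\frac{S(X-\frac s2v,X+\frac s2v)}{s^2}=\int v(z)\cdot v(z')\,d\pi_X-\frac2\beta\|QA_v\|^2+\frac2\beta\|QB_v\|^2.\tag{3}$$

The quadratic form $G_X$ is non-negative. Since $S$ and its differential vanish on the diagonal, $g_p(\xi,\xi)=G_{X_p}(\partial_\xi X_p)$.

**Lemma 2.2.** *Every $X$ satisfies $\int e^{|\delta X|^2/(2\beta)}d\pi_X\le2^{d/2}$.*

**Lemma 2.3.** *Let $X_s:=X+sw$ with $w\in L^\infty(\mu;\mathbb R^d)$. Then $S(X,X+w)\le C\|w\|_\infty^2$, and*

$$S(X,X+w)\le\|w\|^2+CL\sup_{0\le s\le1}\int_{|\delta X_s|\le\ell_\beta}|\delta w|^2\,d\pi_{X_s}+C\beta^{8d}\|w\|_\infty^2.\tag{4}$$

### 2.3 Related work

The Riemannian geometry of $S_\beta$ was developed in [7]. In [8], $S_\beta$ is compared with the induced squared distance on the whole space of measures, at fixed regularization. Smoothness along displacements is proved in [1], with constants exponential in $1/\beta$. Polynomial $L^2$ stability of entropic maps is proved in [3]. This is second-order information, whereas $K_\beta$ involves the fourth moment of $\eta$ in Lemma 2.1.

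The closest work on small $\beta$ is by Mordant and Xu [9] and by Xu [13]. In [9], $g$ and its derivatives are shown to converge for a fixed particle system, with bounds that depend on the number of particles and their separation. In [13], $g$ is shown to converge at compactly supported bounded densities with finite Fisher information. Both papers treat $\pi_X$ as a weighted graph and replace spectral gap estimates by an orthogonal projection of edge flows. We adopt this viewpoint, and (3) is a rewriting of the formulas in [7, 9]. We are not aware of an earlier polynomial upper bound, or a diverging lower bound, for $K_\beta$.

Two further ideas come from elsewhere. Cutting a network along level sets of a potential is standard in the study of electrical routing [5, 6]. The path in Lemma 4.1 is a Peano curve with widened corridors, in the spirit of Osgood's curve of positive area [11].

## 3 Approximation of the geodesic distance

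**Theorem 3.1.** *Let $d\ge2$ and $0<\beta\le1/2$. Under Assumption 1.1, $K_\beta\le C\beta^{-(d+1)}$.*

The main idea is that $D$ has bounded derivatives once lengths are measured in units of $\tau$. By Lemma 2.1, this requires a bound on $\eta$ in the supremum norm. The spectral gap of $\pi_X$ may be exponentially small, so the bound has to come from the geometry of the Gaussian kernel.

**Lemma 3.1.** *Let $d\ge2$, $\|X\|_\infty\le\Lambda$ and $\frac13\pi_X\le\pi\le3\pi_X$. Suppose that $|F|\le|\delta X|+\sqrt\beta$, that $\Delta$ is a bounded sum, and that $F-\Delta$ is orthogonal in $L^2(\pi)$ to all sums. Then $\|\Delta\|_\infty\le C\beta^{-(d-1)/2}$.*

Fix a finite atlas of coordinate balls, each relatively compact in a larger chart, such that every sufficiently small $g^0$-ball lies in one of them.

**Proposition 3.1.** *In the setting of Theorem 3.1, the partial derivatives of $D$ of order $j\in\{2,3,4\}$ are bounded by $C\tau^{2-j}$ on the set $\{|p-q|\le c\tau\}$ in each chart.*

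*Proof.* Let $u_{p,q}$ be the log-density of the optimal coupling for $\mathsf c=|X_p(z)-X_q(z')|^2$. Let $|p-q|\le\tau$, and differentiate along any unit-speed straight line through $(p,q)$. The first four derivatives of $\mathsf c$ are bounded, and

$$|\mathsf c'|\le C|X_p(z)-X_q(z')|\le C(|\delta X_p|+\sqrt\beta).$$

If $\|u_{p,q}-u_{p,p}\|_\infty\le1$, then Lemmas 3.1 and 2.2 give

$$\|\eta\|_\infty\le C\beta/\tau,\qquad\|\eta\|^2\le\|\mathsf c'\|^2\le C\beta.\tag{5}$$

In particular $\|u'\|_\infty\le C/\tau$. Moving $q$ away from $p$ along a segment, we see by continuity that the condition $\|u_{p,q}-u_{p,p}\|_\infty\le1$ persists for $|p-q|\le c\tau$. So (5) holds on this set, and there

$$\int|\eta|^j\,d\pi\le C\beta^{j-1}\tau^{2-j}\qquad(j=2,3,4).$$

Since $Q$ is a contraction in $L^2$ and $\tau\le\sqrt\beta$, Lemma 2.1 yields $|V^{(j)}|\le C\tau^{2-j}$. Polarization gives the same bound for the mixed partial derivatives of $\mathrm{OT}(X_p,X_q)$, and hence for those of $D$. ∎

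*Proof of Theorem 3.1.* By Lemma 2.3, $D\le Cd_0^2$. Thus $g$ is comparable to $g^0$, and $D\le Cd_g^2$. If $d_0(p,q)\ge c\tau$, it follows that $|D-d_g^2|\le Cd_g^2\le C\tau^{-2}d_g^4$.

Otherwise we work in a chart, with $\xi:=q-p$ and $o:=(p+q)/2$. The function $s\mapsto D(o-s\xi/2,o+s\xi/2)$ is even, so Proposition 3.1 gives

$$D(p,q)=g_o(\xi,\xi)+O(|\xi|^4/\tau^2).$$

The same proposition bounds the Christoffel symbols of $g$ by $C/\tau$ and their first derivatives by $C/\tau^2$. Let $\gamma\colon[-\frac12,\frac12]\to\mathcal M$ be a minimizing geodesic from $p$ to $q$. Then $|\gamma'|\le C|\xi|$, and the geodesic equation gives $|\gamma''|\le C|\xi|^2/\tau$ and $|\gamma'''|\le C|\xi|^3/\tau^2$. Expanding at $0$,

$$\xi=\gamma'(0)+O(|\xi|^3/\tau^2),\qquad o=\gamma(0)+O(|\xi|^2/\tau).$$

Hence $g_o(\xi,\xi)$ differs from $g_{\gamma(0)}(\gamma'(0),\gamma'(0))=d_g(p,q)^2$ by $O(|\xi|^4/\tau^2)$. ∎

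**Remark 3.1.** The exponent enters only through the sum $\sum_jr_jN_j$ in the proof of Lemma 3.1, where $N_j$ counts the occupied cubes of side $r_j=2^j\sqrt\beta$. If this sum is at most $\Sigma\ge1$ for every $\mu_p$, the same proof with $\tau=\beta/\Sigma$ gives $K_\beta\le C\Sigma^2/\beta^2$. For $n$ particles, this reads $K_\beta\le Cn^{2-2/d}\beta^{-2}$.

## 4 Examples

Both examples are long wires of unit mass that almost close up, moving along themselves. To second order in the displacement $t$, the gap acts as an insulator and the motion costs about $t^2$. For a finite displacement there is an alternative: leave the wire in place and carry a small mass across the gap. For a wire of length $T$, this costs about $\beta t/T$ up to logarithms, which is cheaper once $t\gg\beta/T$. A wire whose strands are $\sqrt\beta$ apart can have length $T\approx\beta^{-(d-1)/2}$, and then $\beta/T\approx\tau$. We now make this precise.

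### 4.1 A chain of particles

**Theorem 4.1.** *Let $d\ge2$ and $\mathcal M=\mathbb S^1$. There are $\Lambda,c,\beta_0>0$, depending only on $d$, such that for each $\beta\le\beta_0$ some system of equally weighted particles satisfies Assumption 1.1 and has $K_\beta\ge c\beta^{-(d+1)}$. The particles never collide, and $p\mapsto\mu_p$ is injective.*

To avoid losing a logarithm, we need a wire that fills a fixed fraction of space but has few shortcuts.

**Lemma 4.1.** *For all large integers $k$ and every integer $2\le\rho\le k/2$, there are distinct points $z_1,\dots,z_n\in\mathbb Z^d$ with $3^{dk}\le n\le C3^{dk}$ and $|z_i|\le C3^k$, such that:*

1. *$|z_i-z_j|=1$ if and only if $|i-j|=1$;*
2. *$z_2-z_1=z_n-z_{n-1}=e$ and $z_1-z_n=\rho e$, for a unit vector $e$;*
3. *for $i<j$, either $j-i\le C^{|z_i-z_j|}$ or $|z_i-z_j|=\rho+(i-1)+(n-j)$.*

*Here $C$ depends only on $d$.*

*Proof of Theorem 4.1.* Let $\lambda_0$ be a large constant, to be chosen in Step 3, and let $\beta$ be small depending on $\lambda_0$. In Steps 1 and 2, $C$ depends only on $d$.

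Choose $k$ with $3^k\le\beta^{-1/2}<3^{k+1}$, and put $n_0:=3^{dk}$ and $\rho:=\lceil\sqrt{\log n_0}/\lambda_0\rceil$. Define $\lambda>0$ by $\lambda^2(\rho^2-2)=\log n_0$, so that $\lambda\to\lambda_0$ as $\beta\to0$. Set

$$\ell:=\lambda\sqrt\beta,\qquad\theta:=e^{-\lambda^2},\qquad\text{so that}\qquad\theta^{\rho^2}=\theta^2/n_0.$$

Take the points of Lemma 4.1, and let $\mu$ be uniform on $Z=\{1,\dots,n\}$. Splitting the pairs according to property 3,

$$\frac1n\sum_{|i-j|\ge2}\theta^{|z_i-z_j|^2}(i-j)^2\le\sum_{z\in\mathbb Z^d,\ |z|^2\ge2}\theta^{|z|^2}C^{2|z|}+2n\sum_{l\ge0}(l+1)\theta^{(\rho+l)^2}\le C\theta^2.\tag{6}$$

Let $v_i$ be the direction of the path at $z_i$. At a corner, take the sum of the incoming and outgoing directions. Then

$$v_i\cdot(z_{i+1}-z_i)=v_{i+1}\cdot(z_{i+1}-z_i)=1.\tag{7}$$

Define $Y_s(i):=\ell z_i+sv_i$ and $H(s):=\mathrm{OT}(Y_s,Y_s)$.

**1. The metric.** Let $|s|\le\beta^{5/4}$. Uniformly in $i,j$, we have $\kappa_{ij}:=e^{-|\delta Y_s|^2/\beta}=(1+o(1))\theta^{|z_i-z_j|^2}$. Write $\pi_{Y_s}(i,j)=a_ia_j\kappa_{ij}/n$. The marginal condition $a_i\sum_j\kappa_{ij}a_j=1$ gives first $a_i\le1$ and then $a_i^2\ge1-C\theta$. Therefore

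$$\frac1{2n}\theta^{|z_i-z_j|^2}\le\pi_{Y_s}(i,j)\le\frac2n\theta^{|z_i-z_j|^2}.\tag{8}$$

At $s=0$, the functions $A_v(i,j)-\ell(i-j)$ and $B_v(i,j)$ are bounded by $C\ell|i-j|$, and by (7) they vanish for $|i-j|\le1$. For other $s$ they change by $O(|s|)$. As $\ell(i-j)$ is a sum, (6) and (8) give

$$\frac{\|QA_v\|^2+\|QB_v\|^2}\beta\le C\lambda^2\theta^2+o(1)\le C\theta,\qquad\int|\delta v|^2d\pi_{Y_s}\le C\theta.$$

By (2) and (3), for $|s|\le\beta^{5/4}$,

$$G_{Y_s}(v)\ge\|v\|^2-C\theta,\qquad H''(s)\ge-C\theta.\tag{9}$$

**2. The divergence.** Let $0<J\le1/2$. Starting from $\pi=\pi_{Y_0}$, move the mass $J/n$ from $(i,i)$ to $(i+1,i)$ for every $i$, where $n+1$ means $1$. The result $\tilde\pi$ is again a coupling. Since $A_v$ is antisymmetric, $A_v(i+1,i)=\ell$ for $i<n$, and $A_v(1,n)=\rho\ell$, we have $\int A_v\,d\tilde\pi\ge J\ell$.

Write $\mathrm{KL}(\tilde\pi|\pi)$ as the sum of the terms $\tilde\pi_{ij}\log(\tilde\pi_{ij}/\pi_{ij})-\tilde\pi_{ij}+\pi_{ij}$. Each term is at most $(\tilde\pi_{ij}-\pi_{ij})^2/\pi_{ij}$, so by (8) those other than $(1,n)$ add up to at most $4J^2/\theta$. Since $\pi_{1n}\ge\theta^2/(2n^2)$, the remaining term is at most $\frac Jn\log(1+2nJ/\theta^2)$. Using $\tilde\pi$ as a competitor gives, for $t>0$,

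$$\mathrm{OT}(Y_{-t/2},Y_{t/2})-H(0)\le t^2\|v\|^2-2t\ell J+\frac{4\beta J^2}\theta+\frac{\beta J}n\log\Big(1+\frac{2nJ}{\theta^2}\Big).$$

Choose a constant $\Theta$, depending on $\lambda_0$, with $\log(1+\Theta/(2\theta))\le\Theta/2$ for all small $\beta$. Take

$$t:=\frac{\Theta\beta}{\ell n}\asymp\tau,\qquad J:=\frac{t\ell\theta}{4\beta}=\frac{\Theta\theta}{4n}.$$

The last three terms then add up to at most $-t\ell J/2=-t^2\lambda^2\theta/8$. For small $\beta$ we have $t\le\beta^{5/4}$, so (9) yields

$$S(Y_{-t/2},Y_{t/2})\le t^2\big(\|v\|^2-\lambda^2\theta/8+C\theta\big).\tag{10}$$

**3. A family on the circle.** Define

$$X_p:=Y_{\sin p}-\int Y_{\sin p}\,d\mu+(\cos p,\sin p,0,\dots,0).$$

By (1), $D(p,q)\ge|e^{ip}-e^{iq}|^2$. So the family is injective, $g\ge1$, and Assumption 1.1 holds with $\Lambda$ independent of $\beta$.

Let $v_*:=\int v\,d\mu$ and $p:=\arcsin(t/2)$. Again by (1),

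$$D(-p,p)=S(Y_{-t/2},Y_{t/2})+(1-|v_*|^2)t^2,\qquad g_q=1+\big(G_{Y_{\sin q}}(v)-|v_*|^2\big)\cos^2q.$$

Since $1\le g\le C$, the short arc from $-p$ to $p$ is minimizing. Hence (9) and (10) give

$$d_g(-p,p)^2-D(-p,p)\ge\big((\lambda^2/8-C)\theta-o(1)\big)t^2,$$

with $C$ independent of $\lambda_0$. Fix $\lambda_0$ with $\lambda_0^2/8>C+1$. As $d_g(-p,p)\le Ct$, we obtain $K_\beta\ge c/t^2\ge c\beta^{-(d+1)}$.

Finally, perturb the $v_i$ slightly so that no $v_i-v_j$ is parallel to $z_i-z_j$. This excludes collisions. The lower bound survives because $D(-p,p)$ and $d_g(-p,p)$ depend continuously on $v$. ∎

### 4.2 A rotating rigid body

The system above depends on $\beta$, and its velocity changes rapidly from particle to particle. Neither feature is responsible for the exponent. Let $d\ge3$, identify $\mathbb R^d$ with $\mathbb C\times\mathbb R^{d-2}$, and let $R_t$ multiply the first factor by $e^{it}$. Put $v(x):=\frac d{dt}R_tx|_{t=0}$. In this subsection $Z\subset\mathbb R^d$ and $X$ is the identity.

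**Theorem 4.2.** *For $d\ge3$, there is a compactly supported probability measure $\mu$ on $\mathbb R^d$ with the following properties. The measures $\mu_p:=(R_p)_\#\mu$, $p\in\mathbb S^1$, are distinct. For all small $\beta$, they satisfy Assumption 1.1 with a fixed $\Lambda$, and*

$$\frac{c\,\beta^{-(d+1)}}{\log^{5d+1}(1/\beta)}\le K_\beta\le C\beta^{-(d+1)}.$$

The body is a union of coils. Take a cubic grid of spacing $\ell\le1$ in $[1,2]\times[0,1]^{d-2}\subset\mathbb C\times\mathbb R^{d-2}$, with an even number of points on each side. The grid has dimension $d-1\ge2$, so it has a Hamiltonian cycle. Let $\zeta$ traverse this cycle at constant speed, spending time $2\pi$ on each edge, and let $T$ be its period. The associated *coil* $\nu$ is the image of the uniform measure on $[0,T-\ell]$ under $s\mapsto R_s\zeta(s)$.

**Lemma 4.2.** *Let $\nu$ be a coil.*

1. *There is a function $\varphi$ on $\operatorname{supp}\nu$ with $|\varphi|\le4T$ such that $|A_v(x,y)-\varphi(x)+\varphi(y)|\le C|x-y|^2$ whenever $|x-y|\le\ell/4$.*
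2. *For $0<t\le1$, there is a map $w$ with $(\mathrm{id}+w)_\#\nu=(R_t)_\#\nu$, $\|w\|_\infty\le3\ell$ and $\|w\|_{L^2(\nu)}^2\le C\ell^2(t^2+t/T)$.*

*Proof of Theorem 4.2.* Fix a large $j_0$. For $j\ge j_0$, let $\nu_j$ be a coil of spacing $\ell_j:=2^{-j}$ whose grid fills a cube of side comparable to $j^{-2}$ inside the slab $\frac1j\le x_3\le\frac1j+\frac1{4j^2}$. Its period is $T_j\asymp(j^2\ell_j)^{-(d-1)}$, and its distance to the other coils is at least $1/(4j^2)$. Set

$$\mu:=\sum_{j\ge j_0}\alpha_j\nu_j,\qquad I_j:=\alpha_j\int|v|^2d\nu_j\ge\alpha_j,$$

where the weights $\alpha_j$ are proportional to $j^{-2}$ and add up to one.

A rotation $R_t$ that preserves $\mu$ preserves the arc $\operatorname{supp}\nu_{j_0}$. The two ends of this arc lie on different orbits, so both are fixed and $t\in2\pi\mathbb Z$. Thus the measures $\mu_p$ are distinct. By symmetry, $g=G_X(v)$ is constant on $\mathbb S^1$.

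Given a small $\beta$, let $k$ be the largest index with $\ell_k\ge\ell_\beta$. Then $k\asymp L$ and $\ell_k^2\asymp\beta L$.

**1. The metric sees the $k$th coil.** Let $\hat v$ equal $v$ on the coils $j\le k$ and $0$ on the others. Define $\varphi$ by Lemma 4.2 on the coils $j\le k$, and as $0$ on the others. Then $|\varphi|\le C\beta^{-d/2}$.

If $|x-y|\le\ell_\beta/4$, then either $x$ and $y$ lie on the same coil $j\le k$, or neither lies on such a coil. In both cases,

$$|A_{\hat v}-\delta\varphi|\le C|x-y|^2,\qquad B_{\hat v}=0,\qquad|\delta\hat v|\le|x-y|.$$

By Lemma 2.2, the other pairs have $\pi_X$-mass at most $C\beta^{d+2}$. Therefore $\|QA_{\hat v}\|+\|B_{\hat v}\|\le C\beta$. We also have $B_v=0$ and $\|A_v\|\le C\sqrt\beta$. Polarizing (3), we find that $G_X(\hat v)$ and the bilinear term $G_X(v,\hat v)$ both equal $\|\hat v\|^2+O(\sqrt\beta)$. Since $G_X(v-\hat v)\ge0$,

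$$g\ge2G_X(v,\hat v)-G_X(\hat v)\ge\sum_{j\le k}I_j-C\sqrt\beta.\tag{11}$$

In particular Assumption 1.1 holds, and Theorem 3.1 gives the upper bound.

**2. The divergence does not.** Let $t:=\Theta k\ell_k^2/T_k$ for a large constant $\Theta$. For small $\beta$ we have $c\tau\le t\le\ell_k$. Define $w(x):=R_tx-x$ on the coils $j<k$, and define $w$ by Lemma 4.2 on the coils $j\ge k$. Then $(\mathrm{id}+w)_\#\mu=\mu_t$, $\|w\|_\infty\le3\ell_k$, and

$$\|w\|^2\le t^2\sum_{j<k}I_j+W,\qquad W:=\sum_{j\ge k}\alpha_j\|w\|^2_{L^2(\nu_j)}\le C\alpha_k\ell_k^2\Big(t^2+\frac t{T_k}\Big).$$

The pairs in the integral in (4) satisfy $|x-y|\le7\ell_k$. So either both points lie on coils $j<k$, or neither does. In the first case $|\delta w|\le7t\ell_k$. The pairs of the second kind contribute at most $4W$. Thus

$$D(0,t)\le t^2\sum_{j<k}I_j+Ck\ell_k^2t^2+\frac{Ck\alpha_k\ell_k^2t}{T_k}+C\beta^{8d}\le t^2\Big(\sum_{j<k}I_j+\frac{\alpha_k}4\Big),$$

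provided that $\Theta$ is large and then $\beta$ is small.

Together with (11), this gives $d_g(0,t)^2-D(0,t)\ge\alpha_kt^2/2$. Hence

$$K_\beta\ge\frac{c\alpha_k}{t^2}\ge ck^{-4d}\ell_k^{-2(d+1)}\ge c\beta^{-(d+1)}L^{-(5d+1)}.\qquad∎$$

## 5 Application to graph Laplacians

Consider a sequence along which $\beta\to0$ and $\varepsilon\to0$. The family of measures may vary along the sequence, while $\mathcal M$, $P$ and $h$ are fixed. Call the families *admissible* if they satisfy Assumption 1.1 and $D\ge d_0^2/\Lambda$ with a common $\Lambda$.

**Theorem 5.1.**

1. *Let $d\ge2$ and $\varepsilon/\beta^{d+1}\to0$. Then $\mathcal E_\varepsilon(f)-\mathcal E^g(f)\to0$ for all admissible families and all $f\in C^1(\mathcal M)$.*
2. *Let $d\ge3$ and $\varepsilon/(\beta^{d+1}L^{d+3})\to\infty$. Let $(\mathcal M,g^0)$ be a Riemannian submanifold of $\mathbb R^d$, and let $\omega\in C^\infty(\mathcal M)$. There are admissible families, each consisting of rigid motions of one measure, such that*
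$$g\to g^0+d\omega\otimes d\omega\ \text{ uniformly},\qquad\text{but}\qquad\mathcal E_\varepsilon(f)\to\mathcal E^{g^0}(f)\ \text{ for all }f\in C^1(\mathcal M).$$

If $\omega$ is non-constant, the two limiting energies in part 2 differ at $f=\omega$. The graph then recovers the geometry of the centers of mass and misses the rotation.

*Proof.* Use a partition of unity in $p$, and substitute $q=p+\sqrt\varepsilon\,\xi$ in a chart. Since $D\ge d_0^2/\Lambda$, pairs at distance bounded away from zero contribute $o(1)$, and the rescaled integrand of $\mathcal E_\varepsilon(f)$ is at most $C|\xi|^2e^{-c|\xi|^2}$. Here the constants also depend on $f,h,P$.

Let $\tilde g$ be metrics uniformly comparable to $g^0$, possibly varying along the sequence. In coordinates,

$$\int h(\tilde g(\xi,\xi))\,df(\xi)^2\,d\xi=\frac{m_2|df|_{\tilde g}^2}{\sqrt{\det\tilde g}}.$$

By uniform continuity of $h$ and dominated convergence, $\mathcal E_\varepsilon(f)-\mathcal E^{\tilde g}(f)\to0$ whenever

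$$\varepsilon^{-1}D(p,p+\sqrt\varepsilon\,\xi)-\tilde g_p(\xi,\xi)\to0\quad\text{for all }p,\xi.\tag{12}$$

For part 1, take $\tilde g=g$. By Proposition 3.1, the difference in (12) is $O(\sqrt\varepsilon\,|\xi|^3/\tau)$, which tends to $0$.

For part 2, let $\mu$ be a single coil with spacing $\ell=\ell_\beta$ and period $T\asymp\ell^{-(d-1)}$, and let $x_*$ be its mean. Note that $1\le\|v\|\le2$. Define

$$X_p(x):=p+R_{\omega(p)/\|v\|}(x-x_*).$$

With $t:=|\omega(p)-\omega(q)|/\|v\|$, identity (1) gives

$$D(p,q)-|p-q|^2=S_\beta(\mu,(R_t)_\#\mu)-|R_tx_*-x_*|^2\ge0,$$

so the families are admissible. Lemma 4.2 with $t=1$ gives $|R_1x_*-x_*|\le3\ell$, and hence $v(x_*)\to0$. Step 1 of the proof of Theorem 4.2, now with $\hat v=v$, gives $G_X(v)=\|v\|^2+O(\sqrt\beta)$. Therefore $g\to g^0+d\omega\otimes d\omega$.

On the other hand, for $t=O(\sqrt\varepsilon)$, Lemma 4.2 and (4) give

$$D(p,q)-|p-q|^2\le CL\ell^2(t^2+t/T)+C\beta^{8d}=O\big(L\ell^2\varepsilon+L\ell^{d+1}\sqrt\varepsilon+\beta^{8d}\big).$$

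This is $o(\varepsilon)$, because $L^2\ell^{2(d+1)}\asymp\beta^{d+1}L^{d+3}$. So (12) holds with $\tilde g=g^0$. ∎

## 6 Conclusion and future work

For Sinkhorn divergences in $\mathbb R^d$, $d\ge2$, the worst-case constant in the fourth-order estimate of [12] has exact order $\beta^{-(d+1)}$. For $d\ge3$, smoothness of the deformation in space cannot lower the exponent, since rigid rotations attain it. An improvement has to use properties of the measures themselves, as in Remark 3.1.

Several questions remain. We have not optimized the logarithms in Theorems 4.2 and 5.1. We do not know the sharp order for $d=1$, or for spatially smooth deformations in the plane. Finally, Theorem 5.1 concerns expected energies, uniformly over families of measures. It does not give a threshold for pointwise convergence in a single fixed family.

## A Proofs for Section 2

*Proof of Lemma 2.1.* Put $b:=-\mathsf c/\beta$ and $\Phi:=-V/\beta$. The marginals of $e^u\mu\otimes\mu$ are constant, so $u'$ and $\chi:=u''+u'^2$ are orthogonal to all sums. Since $u-b$ is a sum,

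$$u'=Qb',\qquad\chi=Q(b''+u'^2),\qquad\int u'u''\,d\pi=\int u'b''\,d\pi.$$

We have $\Phi=\int(b-u)\,d\pi$, and the integral of a sum is the same for every coupling. Hence $\Phi'=\int(b'-u')\,d\pi=\int b'\,d\pi$. Differentiating with $\pi'=u'\pi$ gives in turn

$$\Phi''=\int(b''+u'^2)\,d\pi,\qquad\Phi'''=\int(b'''+3b''u'+u'^3)\,d\pi,$$

$$\Phi''''=\int\big(b''''+4b'''u'+3(b''+u'^2)\chi-2u'^4\big)\,d\pi.$$

It remains to use $\int(b''+u'^2)\chi\,d\pi=\int\chi^2d\pi$ and multiply by $-\beta$. ∎

*Proof of Lemma 2.2.* By Fourier inversion,

$$I(s):=\iint e^{-|\delta X|^2/s}\,da\,da=c_d\,s^{d/2}\int e^{-s|\xi|^2/4}\,|\widehat{X_\#a}(\xi)|^2\,d\xi.$$

So $s^{-d/2}I(s)$ is non-increasing. The integral in the lemma is $I(2\beta)$, and $I(\beta)=1$. ∎

*Proof of Lemma 2.3.* Let $H(s):=\mathrm{OT}(X_s,X_s)$. Use the symmetric couplings $\pi_{X_0}$ and $\pi_{X_1}$ as competitors for $\mathrm{OT}(X_0,X_1)$. By (2), they give the upper bounds

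$$H(0)+\tfrac12H'(0)+\|w\|^2\qquad\text{and}\qquad H(1)-\tfrac12H'(1)+\|w\|^2.$$

Averaging and using (2) again,

$$S(X_0,X_1)\le\|w\|^2-\frac14\int_0^1H''\,ds\le\|w\|^2+\int_0^1\!\!\int\frac{|\delta X_s|^2}\beta\,|\delta w|^2\,d\pi_{X_s}\,ds.$$

The first claim now follows from Lemma 2.2. For (4), split the inner integral at $|\delta X_s|=\ell_\beta$. On the outer part, $y:=|\delta X_s|^2/\beta$ satisfies $y\le4e^{y/4}\le4\beta^{8(d+2)}e^{y/2}$, and Lemma 2.2 applies once more. ∎

## B Proof for Section 3

*Proof of Lemma 3.1.* Write $\Delta=\phi(z)-\psi(z')$, $\sigma:=|\delta X|+\sqrt\beta$ and $\kappa:=e^{-|\delta X|^2/\beta}$, so that $\pi_X=\kappa\,a\otimes a$.

**1. Level cuts.** For $\lambda\in\mathbb R$, let $\Gamma_\lambda$ be the set of pairs for which exactly one of $\phi(z),\psi(z')$ exceeds $\lambda$. Put $E(\lambda):=\int_{\Gamma_\lambda}|\Delta|\,d\pi_X$. The function

$$\mathbf 1_{\phi(z)>\lambda}-\mathbf 1_{\psi(z')>\lambda}=\operatorname{sign}(\Delta)\mathbf 1_{\Gamma_\lambda}$$

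is a sum. Testing $F-\Delta$ against it and comparing $\pi$ with $\pi_X$ gives $E(\lambda)\le9\int_{\Gamma_\lambda}\sigma\,d\pi_X$. The pairs with $|\Delta|>18\sigma$ contribute at most $E(\lambda)/2$ to the right-hand side. Hence

$$E(\lambda)\le18\int_{\Gamma_\lambda\cap\{|\Delta|\le18\sigma\}}\sigma\,d\pi_X.\tag{13}$$

We will show that this forces $E(\lambda)=0$ outside a small set of levels.

**2. Cells.** Let $r_j:=2^j\sqrt\beta$, for those $j\ge0$ with $r_j\le\Lambda$. A *cell of order $j$* is a set of positive mass that is the preimage under $X$ of a half-open cube of the grid $r_j\mathbb Z^d$. There are $N_j\le Cr_j^{-d}$ such cells. Call two cells of order $j$ *neighbors* if their cubes are within distance $8\sqrt d\,r_j$. Each cell has boundedly many neighbors, itself included.

For a cell $U$, set

$$e_U(\lambda):=\iint_{\Gamma_\lambda\cap(U\times U)}|\Delta|\,da\,da.$$

If $U$ has order $j$, then $\kappa\ge\kappa_j:=e^{-d4^j}$ on $U\times U$. Therefore

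$$\kappa_j\sum_{U\text{ of order }j}e_U(\lambda)\le E(\lambda).\tag{14}$$

Assign to each pair $(z,z')$ the least $j\ge0$ with $|\delta X|<8\sqrt d\,r_j$. Then $z$ and $z'$ lie in neighboring cells of order $j$, and with $C_1:=162\sqrt d$,

$$18\sigma\le C_1r_j,\qquad\kappa\le C4^{-j}\kappa_j.\tag{15}$$

The second bound is trivial for $j=0$. For $j\ge1$ it follows from $|\delta X|\ge4\sqrt d\,r_j$.

**3. Two cells interact at few levels.** Let $R>0$, let $U,W$ be cells of order $j$, and write $r=r_j$. Define

$$x(\lambda):=a\big(U\cap\{\lambda-C_1r\le\phi\le\lambda\}\big),\qquad y(\lambda):=a\big(W\cap\{\lambda<\psi\le\lambda+C_1r\}\big).$$

We claim that outside a set of levels of measure at most $(4R+C_1)r$,

$$r\,x(\lambda)y(\lambda)\le\frac2R\big(e_U(\lambda)+e_W(\lambda)\big).\tag{16}$$

Fix a median of $\psi$ on $U$ and a median of $\phi$ on $W$, both with respect to $a$. Discard the levels within $Rr$ of either median. At a remaining level $\lambda$, at least half of $U$ has $\psi$ on one side of $\lambda$, at distance at least $Rr$. Pair this half with the points of $U$ at which $\phi$ is on the other side. This gives

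$$e_U(\lambda)\ge\frac{Rr}2\,a(U\cap\{\phi\le\lambda\})\,a(U\cap\{\phi>\lambda\}),$$

and in the same way

$$e_W(\lambda)\ge\frac{Rr}2\,a(W\cap\{\psi\le\lambda\})\,a(W\cap\{\psi>\lambda\}).$$

Suppose that (16) fails at two remaining levels with $\lambda_2-\lambda_1>C_1r$. The first inequality gives $e_U(\lambda_1)\ge\frac{Rr}2x(\lambda_1)x(\lambda_2)$, so the failure at $\lambda_1$ implies $y(\lambda_1)>x(\lambda_2)$. The second gives $e_W(\lambda_2)\ge\frac{Rr}2y(\lambda_1)y(\lambda_2)$, so the failure at $\lambda_2$ implies $x(\lambda_2)>y(\lambda_1)$. This is a contradiction. The remaining levels at which (16) fails therefore lie in an interval of length $C_1r$, which proves the claim.

**4. Summation.** Apply the claim to all ordered pairs of neighboring cells of all orders. The union $\mathcal B$ of the exceptional sets has measure

$$|\mathcal B|\le C(R+1)\sum_jr_jN_j\le C(R+1)\beta^{-(d-1)/2}.$$

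Consider a pair $(z,z')$ in the domain of (13), of order $j$. By (15), both $\phi(z)$ and $\psi(z')$ are within $C_1r_j$ of $\lambda$. If $\phi(z)\le\lambda<\psi(z')$, the pair is thus counted in one of the products $x(\lambda)y(\lambda)$. The pairs with $\psi(z')\le\lambda<\phi(z)$ are handled by the claim with $\phi$ and $\psi$ exchanged, and we add these exceptional sets to $\mathcal B$. For $\lambda\notin\mathcal B$, (13)–(16) give

$$E(\lambda)\le\frac CR\sum_j4^{-j}\kappa_j\sum_{U\text{ of order }j}e_U(\lambda)\le\frac{C'}RE(\lambda),$$

where $C'$ does not depend on $R$. Take $R=2C'$. Then $E(\lambda)=0$, so $\Gamma_\lambda$ is a null set, for every $\lambda\notin\mathcal B$.

Finally, $|\Delta(z,z')|$ is the measure of $\{\lambda:(z,z')\in\Gamma_\lambda\}$. By Fubini's theorem, $|\Delta|\le|\mathcal B|$ almost everywhere. ∎

## C Proofs for Section 4

*Proof of Lemma 4.1.* A *block of order $j$* is a translate of $\{0,\dots,3^j-1\}^d$ by an element of $3^j\mathbb Z^d$.

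**1. A cycle.** The discrete Peano path visits every point of a block of order $k$ once, by unit steps. It joins two opposite corners and passes through each smaller block in a single run. It is built inductively. Order the sub-blocks $\alpha\in\{0,1,2\}^d$ in back-and-forth order. In the sub-block $\alpha$, place the previous path, reflected in each coordinate $i$ for which $\sum_{l\ne i}\alpha_l$ is odd.

Place this path in $\{0,\dots,3^k-1\}^d$ so that its ends have $(x_1,x_2)=(3^k-1,0)$ and $(0,3^k-1)$. Reflect it in the hyperplanes $x_1=3^k-\frac12$ and $x_2=3^k-\frac12$, and join the four copies into a cycle. For each $j\le k$, this cycle meets at least four blocks of order $j$, each in one run. So two distinct blocks of the same order $j\le k$ are joined by at most one edge.

**2. Stretching.** Let $\operatorname{ord}(i)$ be the exponent of $3$ in $i$. Stretch every coordinate axis so that the interval $[i-1,i]$ gets length $2+\operatorname{ord}(i)$. All coordinates remain at most $5\cdot3^k$. The edges become axis-parallel *segments*, which meet only at their ends. Two facts follow from the construction.

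- For $j\le k$, ends at distance less than $j+2$ come from the same block of order $j$.
- The run through a block of order $j$ has length at most $2\cdot3^{dj}+\sum_{l=1}^j3^{d(j-l)}\le3^{dj+1}$.

Take all lattice points on the segments. Delete $\rho-1$ consecutive points from the middle of a segment of length $k+2$, and number the remaining points in order. The bounds on $n$ and $|z_i|$ hold, and so does property 2. If two of the points are at distance $1$, then one of them is interior to a segment in the direction joining them, because all intervals have length at least $2$. This gives property 1.

**3. Shortcuts.** Let $r:=|z_i-z_j|\ge1$. If $r>k/10$, then $j-i\le n\le C^r$. So assume $r\le k/10$.

Suppose first that each of the two points is within $r$ of an end of its segment. These ends are within $3r$ of each other, so they come from one block of order $\lceil3r\rceil$. The points are then joined by an arc of length at most $2r+3^{d\lceil3r\rceil+1}\le C^r$ that avoids the deleted points.

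Otherwise, one of the points is farther than $r$ from both ends of its segment. Write the length of this segment as $2+l$, so that $2+l>2r$. The other point must lie on a parallel segment spanning the same coordinate interval. Corresponding ends of the two segments are within $r<l+2$, so both segments join the same two blocks of order $l$. Hence they coincide. Then either $j-i=r$, or the points lie on opposite sides of the deleted part, which is the second alternative in property 3. ∎

*Proof of Lemma 4.2.* Write $\gamma(s):=R_s\zeta(s)$, and let $\varrho(s)\in[1,2]$ be the first coordinate of $\zeta(s)$. Since $T\in2\pi\mathbb Z$, the curve $\gamma$ has period $T$.

For part 1, let $x=\gamma(s)$ and $y=\gamma(s')$ with $s,s'\in[0,T-\ell]$. Then

$$|x-y|^2=|\zeta(s)-\zeta(s')|^2+4\varrho(s)\varrho(s')\sin^2\frac{s-s'}2.$$

If $|x-y|\le\ell/4$, then $\zeta(s)$ and $\zeta(s')$ lie on the same edge or on consecutive edges. So $s-s'$ is congruent modulo $T$ to some $\sigma$ with $|\sigma|\le2\pi\sqrt2/4<\pi$. The display then gives $|\sigma|\le\frac\pi2|x-y|<\ell$. As $|s-s'|\le T-\ell$, we conclude that $s-s'=\sigma$.

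In particular, $\gamma$ is injective on $[0,T-\ell]$, and we may define $\varphi(\gamma(s)):=\int_0^s\varrho^2$. Then $|\varphi|\le4T$ and

$$A_v(x,y)-\varphi(x)+\varphi(y)=\varrho(s)\varrho(s')\sin\sigma-\int_{s'}^s\varrho^2=O(\sigma^2)=O(|x-y|^2).$$

For part 2, define $w$ by

$$\gamma(s)+w(\gamma(s)):=\begin{cases}R_t\gamma(s-t)=R_s\zeta(s-t),&s\ge t,\\ R_t\gamma(s-t+T-\ell)=R_{s-\ell}\,\zeta(s-t-\ell),&s<t.\end{cases}$$

This is a cyclic shift of $[0,T-\ell]$ followed by $R_t\circ\gamma$, so $(\mathrm{id}+w)_\#\nu=(R_t)_\#\nu$. The curve $\zeta$ has speed $\ell/(2\pi)$. Hence $|w|\le\ell t$ in the first case. In the second case $|w|\le3\ell$, and this case has mass $t/(T-\ell)$. ∎
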